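\documentclass[pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NS}{N_{\rm S}}
\newcommand{\NB}{N_{\rm B}}
\newcommand{\NR}{N_{\rm R}}
\newcommand{\CE}{C_{\rm E}}
\newcommand{\CH}{C_{\rm EH}}
\newcommand{\lS}{\ell_{\rm S}}
\newcommand{\rth}{\hat\rho_{\rm th}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Transceiver designs with linear-optical receivers that approach the entanglement-assisted capacity in bright thermal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pre-shared entanglement raises the classical capacity of a lossy bosonic channel with bright thermal noise from the Holevo capacity $C$ to a value $\CE\approx C\ln(1/\NS)$, where $\NS\ll1$ is the transmitted photon number per mode. Cox \emph{et al.} obtained this scaling, with about half the optimal coefficient, from a receiver based on sum-frequency generation. They proposed non-destructive multimode measurements to recover the rest. We show that almost all of $\CE$ can be reached with neither ingredient. We analyze two transceivers whose receivers use only heterodyne detection, programmable passive linear optics and photon counters, with all components and the idler storage taken to be ideal. The first consumes one two-mode squeezed vacuum pair per mode. In the range $\NS\le1\le b$, where $b$ is the received noise photon number per mode, the ratio of its rate to $\CE$ tends to one as $\NS\to0$ or $b\to\infty$. The second encodes with an optical switch and consumes a number of pairs exponential in its block length. At every brightness and noise level it attains the entanglement-assisted capacity of the heterodyned channel, which we prove to lie below $\CE$ by at most $C/(1+b)$. We also prove a matching converse for transmitters whose code words are displaced thermal states, when $\NS$ is below a threshold that is at least $\sqrt{b/3}-1/2$. In that setting no receiver that measures the returned light before acting on the idlers does better, even with arbitrary collective measurements.
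\end{abstract}

\maketitle

\section{Introduction}

A network that distributes entanglement could be used to speed up ordinary communication. The gain is largest on links where a weak signal is buried in thermal noise, as in low-power and covert radio. Its size has long been known, and the practical question is how complicated a receiver must be to collect it. This paper shows that nearly all of it is available to a receiver with no nonlinear element.

One use of the lossy thermal-noise channel maps a signal mode to the return mode $\hat a_{\rm R}=\sqrt\eta\,\hat a_{\rm S}+\sqrt{1-\eta}\,\hat a_{\rm E}$. The environment mode $\hat a_{\rm E}$ is thermal with mean photon number $\NB\ge0$. Throughout, $0<\eta<1$, Alice sends a mean of at most $\NS>0$ photons per mode, and rates are in nats per mode. Write
\begin{equation}
b=(1-\eta)\NB,\qquad \NR=\eta\NS+b,\qquad \kappa=\frac{\eta}{1+b},
\end{equation}
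and let $g(w)=(1+w)\ln(1+w)-w\ln w$. Without entanglement the capacity is~\cite{GHG}
\begin{equation}
C=g(\NR)-g(b).
\end{equation}
With unlimited pre-shared entanglement it is~\cite{BSST,HW}
\begin{equation}
\CE=g(\NS)+g(\NR)-g(A_+)-g(A_-),
\end{equation}
where $A_\pm=\frac12[D-1\pm(\NR-\NS)]$ and $D=\sqrt{(1+\NS+\NR)^2-4\eta\NS(1+\NS)}$. For a fixed channel with $\NB>0$ and $\NS\to0$, $C$ is linear in $\NS$, while
\begin{equation}
\CE=\kappa\NS\ln(1/\NS)+O(\NS).
\label{eq:CEscaling}
\end{equation}

Phase modulation of two-mode squeezed vacuum (TMSV) pairs is asymptotically optimal in bright noise~\cite{SZZ20}, but that fact does not supply a receiver. Cox, Zhuang, Gagatsos, Bash and Guha~\cite{Cox}, extending Ref.~\cite{GZB}, designed receivers in which a cascade of sum-frequency generation (SFG) stages feeds a Green Machine interferometer~\cite{Guha11}. Using an approximate model of SFG, they derived a rate with leading term $\frac12(1-e^{-2(1+b)})\kappa\NS\ln(1/\NS)$. They suggested raising the factor $1/2$ to $1$ as a test for better designs. Their own proposal for doing so adds in-line squeezers and non-destructive vacuum-or-not measurements, and rests on a conjecture.

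Shi, Zhang and Zhuang~\cite{SZZ22} (see also Ref.~\cite{SZSZZ}) replaced SFG by heterodyne detection of the return, followed by beamsplitters on the idlers. They showed that the Holevo information after this front end has the leading term in Eq.~\eqref{eq:CEscaling}. With a Green Machine as the back end, they reported the correct scaling and a constant-factor shortfall. The later pulse-position receiver of Liao and Zhuang~\cite{LZ} also stops short of $\CE$. Separately, Holevo and Kuznetsova~\cite{HK} computed the entanglement-assisted capacity of a noisy heterodyne measurement, which we denote by $\CH$. Their result comes from an abstract coding theorem, and they asked for concrete designs.

In this paper we show that $\CH$ is attained by an explicit linear-optical receiver, and that it is close to $\CE$. Section~\ref{sec:limits} proves that, for all parameters,
\begin{equation}
\frac{\CE}{C}-\frac1{1+b}\;\le\;\frac{\CH}{C}\;<\;\frac{\CE}{C}.
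\label{eq:headline}
\end{equation}
Section~\ref{sec:design} analyzes two transceivers built from ideal components, which we call LOR1 and LOR2 after their linear-optical receivers. LOR1 has the transmitter of Ref.~\cite{Cox} and the optical layout of Ref.~\cite{SZZ22}. Our contribution there is a rigorous bound for decoding its photon counts. For $\NS\le1\le b$, the bound gives a ratio to $\CE$ that tends to one when the signal is dim \emph{or} the noise is bright. LOR2 is the main design. It attains $\CH$ for all parameters, with a deterministic code and a closed-form error bound, at the cost of a number of TMSV pairs exponential in its block length. Section~\ref{sec:converse} proves that LOR2 is optimal among receivers that measure the return first, provided that the code words are displaced thermal states and $\NS$ is below a threshold. Neither design attains $\CE$ exactly, as the strict inequality in Eq.~\eqref{eq:headline} shows.

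\section{Quantum limits of communication with a heterodyned return}\label{sec:limits}

We first review what heterodyne detection of the return does to the idlers, and then bound the capacity lost in that step. We use the functions
\begin{equation}
\ell(w)=g'(w)=\ln(1+1/w),\qquad h(w)=(1+w)\ell(w).
\end{equation}
Since $1/(1+w)<\ell(w)<1/w$, we have $1<h(w)<1+1/w$ and $h'(w)=\ell(w)-1/w<0$. Moreover,
\begin{equation}
g(w_2)-g(w_1)=\int_{w_1}^{w_2}h(w)\,d\ln(1+w).
\label{eq:gint}
\end{equation}
We abbreviate $\lS=\ell(\NS)$ and define
\begin{equation}
s=\frac{\eta\NS(1+\NS)}{1+\NR}=\frac{\kappa\NS(1+\NS)}{1+\kappa\NS},\qquad
E=\NS-s=\frac{(1-\kappa)\NS}{1+\kappa\NS},
\end{equation}
\begin{equation}
\lambda=\ell(E)-\lS=-\ln(1-\kappa),\qquad
\Lambda=\ln\frac{1+\NS}{1+E}=\ln\frac{1+\NR}{1+b}=\ln(1+\kappa\NS).
\label{eq:Lambda}
\end{equation}
Note that $\kappa\NS\le s<\NS$.

\subsection{State of the idlers after heterodyne detection}

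Let $\rth(\alpha,E)$ be the displaced thermal state with mean field $\alpha$ and $E$ thermal photons. Its photon count $n$ has generating function
\begin{equation}
\Ex z^n=\frac1{1+(1-z)E}\exp\left[-\frac{(1-z)|\alpha|^2}{1+(1-z)E}\right],\qquad 0<z<1+1/E.
\label{eq:pgf}
\end{equation}
Suppose that Bob heterodynes $M$ return modes and obtains $\beta\in\mathbb C^M$. A \emph{combiner} matched to $\beta$ is any passive unitary on $M$ idler modes whose first output mode is $\sum_i\beta_i\hat a_{{\rm I},i}/\|\beta\|$. The following lemma is the correlation-to-displacement conversion of Ref.~\cite{SZZ22}.

\begin{lemma}\label{lem:cd}
Send the signals of $M$ TMSV pairs of brightness $\NS$ through the channel, all with phase shift $\varphi$, and heterodyne them. Then $\beta/\sqrt{1+\NR}$ is a standard complex Gaussian vector. Let $\Gamma$ be its squared norm. Given $\beta$, the matched combiner leaves the idlers in the state
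$\rth(e^{i\varphi}\sqrt{s\Gamma},E)\otimes\rth(0,E)^{\otimes(M-1)}$.
\end{lemma}

\begin{proof}
The Husimi function of one return--idler pair is a centered Gaussian density in $(\beta_i,\alpha_i)$. Its nonzero second moments are $\Ex|\beta_i|^2=1+\NR$, $\Ex|\alpha_i|^2=1+\NS$ and $\Ex\beta_i\alpha_i=e^{i\varphi}\sqrt{s(1+\NR)}$. Given $\beta_i$, the variable $\alpha_i$ has mean $e^{i\varphi}\sqrt{s/(1+\NR)}\,\beta_i^*$ and variance $1+E$. This is the Husimi function of a displaced thermal state with $E$ thermal photons. A passive unitary rotates the vector of mean fields and preserves the identical thermal noise of the modes.
\end{proof}

\subsection{Capacity lost to heterodyne detection}

The mutual information between the heterodyne result and the idler is
\begin{equation}
\CH=g(\NS)-g(E)=\Lambda+s\lS-\lambda E,
\label{eq:CH}
\end{equation}
where the second form follows from $g(w)=\ln(1+w)+w\ell(w)$. The channel followed by heterodyne detection is a heterodyne measurement of the signal with $1/\kappa-1$ added noise photons. By Eq.~(37) of Ref.~\cite{HK}, $\CH$ is its entanglement-assisted capacity. No transmitter can therefore exceed $\CH$ once the return is heterodyned.

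\begin{theorem}\label{thm:gap}
For all $0<\eta<1$, $\NS>0$ and $\NB\ge0$,
\begin{equation}
0<\CE-\CH\le\frac{C}{1+b}.
\end{equation}
For every fixed channel with $\NB>0$, $(\CE-\CH)/C\to1/(1+b)$ as $\NS\to0$.
\end{theorem}

\begin{proof}
Put $c=\eta\NS(1+\NS)$, $x=A_-$, $y=A_+$ and $t=\frac12(1+\NS+\NR-D)$. Then $x=\NS-t$, $y=\NR-t$, and $t$ is the smaller root of
\[
t(1+\NS+\NR-t)=c.
\]
The left side vanishes at $t=0$, exceeds $c$ at $t=\NS$, and is at least $c$ at $t=\NR$. Hence $t>0$, $x>0$ and $y\ge0$. Substituting $c=t(1+\NS+y)$ into $b=\NR-c/(1+\NS)$, and $c=t(1+\NR+x)$ into $E=\NS-c/(1+\NR)$, gives
\begin{equation}
b=y\,\frac{1+x}{1+\NS},\qquad E=x\,\frac{1+y}{1+\NR}.
\label{eq:bE}
\end{equation}
Thus $b\le y<\NR$ and $E<x<\NS$. The quantity to be bounded is
\begin{equation}
\CE-\CH=[g(\NR)-g(y)]-[g(x)-g(E)].
\label{eq:Delta}
\end{equation}
Define
\[
u=\ln\frac{1+\NR}{1+y}=\ln\frac xE,\qquad v=\ln\frac{1+x}{1+E}.
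\]
The first bracket in Eq.~\eqref{eq:Delta} is at least $u$ because $h>1$. The second is less than $\ln(x/E)=u$ because $\ell(w)<1/w$. This proves positivity.

For the upper bound, the first bracket is at most $C$ and the second is positive, which settles the case $b=0$. Let $b>0$. Since $h$ decreases, its mean with respect to $d\ln(1+w)$ over $[y,\NR]$ is at most its mean $C/\Lambda$ over $[b,\NR]$. The first bracket is therefore at most $uC/\Lambda$. The second is at least $v$, and $C/\Lambda\le h(b)<(1+b)/b$. Consequently
\begin{equation}
\CE-\CH\le\frac C\Lambda\left(u-\frac b{1+b}\,v\right).
\label{eq:uv}
\end{equation}
Set $\zeta=(1+\NS)/(1+x)$, so that $y=b\zeta$ by Eq.~\eqref{eq:bE}. Equation~\eqref{eq:Lambda} gives $v=\Lambda-\ln\zeta$ and $u=\Lambda-\ln[(1+b\zeta)/(1+b)]$. Hence
\[
u-\frac b{1+b}\,v=\frac\Lambda{1+b}-\left[\ln\frac{1+b\zeta}{1+b}-\frac b{1+b}\ln\zeta\right].
\]
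The bracket is nonnegative by concavity of the logarithm, and Eq.~\eqref{eq:uv} yields the upper bound.

Finally, fix a channel with $b>0$ and let $\NS\to0$. Then $t=\kappa\NS+O(\NS^2)$ and $x-E=xt/(1+\NR)=O(\NS^2)$. The second bracket in Eq.~\eqref{eq:Delta} is at most $(x-E)\ell(E)=o(\NS)$. The first is $\kappa\NS\ell(b)+O(\NS^2)$, while $C=\eta\NS\ell(b)+O(\NS^2)$.
\end{proof}

Since $C\le\CE$, Theorem~\ref{thm:gap} gives $\CH\ge\frac b{1+b}\CE$ at every brightness. For the channel used in the rate plots of Ref.~\cite{Cox}, $\eta=0.01$ and $\NB=10$, this is more than $90\%$ of $\CE$. At $\NS=10^{-3}$ on that channel, $\CH/C\approx6.59$ and $\CE/C<6.69$, so the fraction exceeds $98\%$.

\section{Linear-optical receiver designs for entanglement-assisted communications}\label{sec:design}

\subsection{Structure of the transmitter and receiver}

In both designs Alice and Bob share $L$ \emph{banks} of $M$ TMSV pairs of brightness $\NS$. Alice holds the signals, Bob stores the idlers without loss, and the message is $m\in\{1,\dots,L\}$.

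In LOR1, $L\ge2$ is a power of two and $H$ is the $L\times L$ Hadamard matrix with entries $\pm1$. Alice multiplies the signal field of bank $l$ by $H_{ml}$ and sends all $ML$ signals. Bob heterodynes them, and passes each idler bank through the combiner matched to that bank's own results. The first outputs of the $L$ combiners enter a Green Machine, which is the beamsplitter network implementing $H/\sqrt L$~\cite{Guha11}. Its outputs are counted, giving $n_1,\dots,n_L$. A classical outer code is used over the memoryless channel $m\mapsto(n_1,\dots,n_L)$.

In LOR2, $M,L\ge2$ are arbitrary, and the steps are as follows.
\begin{enumerate}
\item Alice switches the $M$ signals of bank $m$ into the channel and sends nothing else.
\item Bob heterodynes the $M$ return modes and obtains $\beta$.
\item He passes \emph{every} idler bank through a combiner matched to this same $\beta$. For bank $j$ he counts $n_j$ photons at the first output and a total of $r_j$ photons at the other $M-1$ outputs.
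\item He decides on the bank with the largest score
\begin{equation}
Z_j=\lS n_j-\lambda r_j.
\label{eq:score}
\end{equation}
\end{enumerate}

The encoder of LOR2 is position-based coding~\cite{AJW,QWW}, which was applied to TMSV pairs with an abstract decoder in Ref.~\cite{GBB}. The obstacle to building such a decoder is that one received block must be tested against $L$ banks, so that each test has to be non-destructive. A heterodyne result is classical and can be copied, which lets all $L$ tests run destructively and in parallel.

The first term of the score rewards the bright pulse that appears in the correct bank. Counting photons after a combiner has been used for target detection~\cite{CZ}, and bright pulses are the standard route to capacity per unit cost~\cite{DPW}. The second term uses the fact that the remaining modes of the correct bank are colder than those of the other banks. It supplies the part $\Lambda-\lambda E$ of Eq.~\eqref{eq:CH}.

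\subsection{Performance evaluation of LOR1}

By Shannon's coding theorem, LOR1 achieves every rate below
\[
R_1=\sup_{M,L}\frac{I(m;n_1,\dots,n_L)}{ML},
\]
where $m$ is uniform.

\begin{theorem}\label{thm:lor1}
Let $a=\ln(1/s)$. There are absolute constants $K$ and $a_0$ such that, whenever $\NS\le1\le b$ and $a\ge a_0$,
\begin{equation}
\frac{R_1}{\CE}\ge1-K\sqrt{\frac{\ln a}{a}}-\frac1{b\,\lS}.
\label{eq:R1uniform}
\end{equation}
In particular, within the range $\NS\le1\le b$, $R_1/\CE\to1$ if $\NS\to0$ or $b\to\infty$, uniformly in the other parameters. For any fixed channel with $\NB>0$, as $\NS\to0$,
\begin{equation}
R_1\ge\kappa\NS\left[\ln(1/\NS)-O(\ln\ln(1/\NS))\right].
\label{eq:R1fixed}
\end{equation}
\end{theorem}

We prove a bound for finite $M$ and $L$, and then choose its parameters.

\subsubsection{A bound at finite block length}

Let $k=MLs$. Appendix~\ref{app:counts} shows that, for every transmitted $m$,
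\begin{equation}
\Ex n_m\ge k\left(1-\frac1{2M}\right),\qquad \Ex[n_m(n_m-1)]\le(k+2\NS)^2,
\label{eq:moments}
\end{equation}
\begin{equation}
\Ex z^{n_j}\le\frac1{1-(z-1)\NS}\qquad\text{for } j\ne m,\quad 1\le z<1+1/\NS.
\label{eq:wrongports}
\end{equation}
Choose $0<\epsilon<1$ and $T>0$. Put $\theta=\min\{T,\ln(1+\epsilon/\NS)\}$ and $f(n)=\min\{\theta n,T\}$. Then $\theta\le\lS$ and $\theta\NS\le1$.

Conditional entropy is at most the cross entropy with any trial posterior. Using the trial posterior $e^{f(n_m)}/\sum_je^{f(n_j)}$, and then Jensen's inequality, we obtain
\[
I(m;n_1,\dots,n_L)\ge\Ex f(n_m)-\ln\Ex\Big[\frac1L\sum_je^{f(n_j)}\Big].
\]
The term $j=m$ in the sum is at most $e^T$. Every other term has mean at most $1/(1-\epsilon)$, by Eq.~\eqref{eq:wrongports} with $z=e^\theta$.

For integers $n\ge0$ we also have $f(n)\ge\theta n-\theta^2n(n-1)/T$. This is clear if $\theta n\le T$, and otherwise $\theta n-T\le\theta(n-1)\le\theta^2n(n-1)/T$. Together with Eq.~\eqref{eq:moments}, these estimates give
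\begin{equation}
\frac{R_1}{s\lS}\ge\frac\theta\lS\left(1-\frac1{2M}\right)-\frac{(k\lS+2)^2}{T\,k\lS}-\frac1{k\lS}\ln\left(\frac1{1-\epsilon}+\frac{e^T}L\right).
\label{eq:finite}
\end{equation}

\subsubsection{Capacity scaling analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lor1}]
Suppose that $\NS\le1\le b$ and that $a$ is large. All implied constants in this case are absolute. Since $s<\NS\le1$, we have $\ln2\le\lS\le a+\ln2$.

Take $M=\lceil a\rceil$ and $\omega=\sqrt{a\ln a}$. Let $L$ be the power of two for which $\omega\le k\lS<2\omega$. Then $\ln L=a+O(\ln a)$, so $L\ge2$. Take $T=\ln L$ and $\epsilon=1-1/\omega$. Concavity gives $\ln(1+\epsilon/\NS)\ge\epsilon\lS$, and $T/\lS\ge1-O(a^{-1}\ln a)$. The first term on the right of Eq.~\eqref{eq:finite} is therefore at least $1-1/\omega-O(a^{-1}\ln a)$. The two subtracted terms are $O(\omega/a)$ and $O(\omega^{-1}\ln\omega)$. Hence
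\begin{equation}
R_1\ge s\lS\left[1-O\left(\sqrt{a^{-1}\ln a}\right)\right].
\label{eq:R1s}
\end{equation}

Next we compare $s\lS$ with $\CE$. Concavity of $g$ gives $\CH\le s\ell(E)=s(\lS+\lambda)$ and $C/(1+b)\le\kappa\NS\ell(b)\le s/b$. Since $\kappa\le1/2$, we have $\lambda\le2\kappa$. Since $s\ge\kappa\NS$, we have $a\le\ln(1/\kappa)+\lS$. It follows that
\[
\frac{\lambda a}{\lS}\le\frac{2\kappa\ln(1/\kappa)}{\ln2}+2\kappa<3.
\]
Theorem~\ref{thm:gap} now gives $\CE\le s\lS[1+3/a+1/(b\lS)]$. With Eq.~\eqref{eq:R1s}, this proves Eq.~\eqref{eq:R1uniform}. The two limits follow because $s\le2\NS/(1+b)$ and $R_1\le\CE$.

Now fix any channel with $\NB>0$ and let $\NS\to0$, so that $a=\lS+O(1)$. Take $M=\lceil a\rceil$, choose $L$ so that $1\le k\lS<2$, and put $\epsilon=1/a$ and $T=\ln(L/a)$. Then $T=a+O(\ln a)$ and $\theta\ge\lS-O(\ln a)$. Both subtracted terms in Eq.~\eqref{eq:finite} are $O(1/a)$. Since $s\ge\kappa\NS$, Eq.~\eqref{eq:R1fixed} follows.
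\end{proof}

With the same transmitter and the same entanglement, Eq.~\eqref{eq:R1fixed} has more than twice the leading coefficient derived in Ref.~\cite{Cox}. The convergence to $\CE$ that we have proved for LOR1 is only logarithmic. LOR2 removes that slow correction.

\subsection{Performance evaluation of LOR2}

For $0\le p\le1$, put $z=e^{-p\lS}$ and $w=e^{p\lambda}$, and define
\begin{equation}
\mathcal E(p)=p\Lambda+\ln\frac{[1+(1-z)\NS]\,[1-(w-1)E]}{1+(1-z)E}.
\label{eq:exponent}
\end{equation}
This is well defined because $w\le e^\lambda<1+1/E$.

\begin{theorem}\label{thm:lor2}
Let $0<\eta<1$, $\NS>0$, $\NB\ge0$ and $M,L\ge2$. For every message and every $0<p\le1$, the error probability of LOR2 satisfies
\begin{equation}
P_{\rm e}\le L^p\,e^{-(M-1)\mathcal E(p)}.
\label{eq:Pe}
\end{equation}
For every rate $0<R<\CH$, the choice $L=\lceil e^{MR}\rceil$ makes $P_{\rm e}$ decay exponentially in $M$. In particular, LOR2 achieves every rate below $\CE-C/(1+b)$.
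\end{theorem}

\begin{proof}
We count ties as errors. Consider first a bank $j\ne m$. Its idlers are in the state $\rth(0,\NS)^{\otimes M}$, independently of the return and of bank $m$. This state is unchanged by any combiner. Its $M$ output counts are therefore independent of $Z_m$ and of each other, and each is geometric with ratio $e^{-\lS}$.

It follows that $\Pr[\lS n_j\ge T]\le e^{-T}$ for every real $T$. For one geometric count $n$ we also have
\[
\Ex e^{-\lambda n}=\frac{1-e^{-\lS}}{1-e^{-\ell(E)}}=\frac{1+E}{1+\NS}=e^{-\Lambda}.
\]
Conditioning on $r_j$ gives
\begin{equation}
\Pr[Z_j\ge T]\le e^{-T}\,\Ex e^{-\lambda r_j}=e^{-T-(M-1)\Lambda}.
\end{equation}
We condition on $Z_m$, apply the union bound, and use $\min\{1,x\}\le x^p$ as in Gallager's method~\cite{Gallager}. This yields
\begin{equation}
P_{\rm e}\le\Ex\min\{1,Le^{-Z_m-(M-1)\Lambda}\}\le L^pe^{-p(M-1)\Lambda}\,\Ex[z^{n_m}w^{r_m}].
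\label{eq:union}
\end{equation}

By Lemma~\ref{lem:cd}, $n_m$ and $r_m$ are independent. We apply Eq.~\eqref{eq:pgf}, average with $\Ex e^{-\mu\Gamma}=(1+\mu)^{-M}$, and use $s+E=\NS$. The result is
\[
\Ex z^{n_m}=\frac{[1+(1-z)E]^{M-1}}{[1+(1-z)\NS]^{M}},\qquad
\Ex w^{r_m}=[1-(w-1)E]^{-(M-1)}.
\]
Substituting into Eq.~\eqref{eq:union} and dropping one factor $[1+(1-z)\NS]^{-1}\le1$ proves Eq.~\eqref{eq:Pe}.

Finally, $\mathcal E(0)=0$, and by Eq.~\eqref{eq:CH},
\[
\mathcal E'(0)=\Lambda+\lS(\NS-E)-\lambda E=\CH.
\]
If $R<\CH$, then $\mathcal E(p)>pR$ for some small $p>0$, and Eq.~\eqref{eq:Pe} decays exponentially in $M$. The last assertion follows from Theorem~\ref{thm:gap}.
\end{proof}

Three operational points about LOR2 deserve mention.
\begin{enumerate}
\item \textbf{Entanglement consumption.} LOR2 consumes $L$ pairs per channel use, against one for LOR1. For a given $R<\CH$, this number need not grow with the length of the data. Theorem~\ref{thm:lor2} lets us fix $M$ and $L$ with $(1-P_{\rm e})\ln L-\ln2>MR$. By Fano's inequality, a classical outer code then achieves rate $R$ with fixed optics. The value of $L$ obtained in this way grows rapidly as $R$ nears $\CH$.

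\item \textbf{Phase reference.} The count statistics do not depend on the phase $\varphi$ in Lemma~\ref{lem:cd}. Theorem~\ref{thm:lor2} therefore holds unchanged if the channel adds an unknown phase that is constant over each block.

\item \textbf{Idler loss.} If every idler suffers pure loss with transmissivity $\tau>0$, the count statistics are those above with $(\NS,s,E)$ replaced by $(\tau\NS,\tau s,\tau E)$. The proof of Eq.~\eqref{eq:Pe} used only $s+E=\NS$, $\lambda=\ell(E)-\ell(\NS)$ and $\Lambda=\ln[(1+\NS)/(1+E)]$. With the score recomputed from the new values, LOR2 achieves every rate below $g(\tau\NS)-g(\tau E)$.
\end{enumerate}

\section{Limits of receivers that measure the return first}\label{sec:converse}

One might hope to close the remaining gap to $\CE$ by replacing heterodyne detection with a better measurement of the return. We now show that this fails at low brightness for a broad class of transmitters.

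Consider a code with $L$ equiprobable messages on $n$ channel uses, with at most $n\NS$ photons on average over the messages. Bob's share $\mathsf B$ of the entanglement is arbitrary, and its state is independent of the message.

We call the receiver \emph{measure-first} if it measures the $n$ return modes, obtaining an outcome $X$, and then measures $\mathsf B$ in a way that may depend on $X$. Both measurements may be collective, non-Gaussian and adapted to the code.

We say that the code words are \emph{displaced thermal states} if, for each message, the reduced state of the $n$ input modes has the form
\begin{equation}
\hat D\hat U\Big[\bigotimes_{i=1}^n\rth(0,N_i)\Big]\hat U^\dagger\hat D^\dagger .
\label{eq:codeword}
\end{equation}
Here $\hat U$ is a passive unitary and $\hat D$ is a displacement. These operators and the numbers $N_i\ge0$ may all depend on the message. The class contains every transmitter that applies passive optics, loss and displacements to the signals of TMSV pairs of arbitrary brightnesses. It thus includes the phase, on-off and pulse-position formats of Ref.~\cite{Cox}, continuous-variable dense coding, and both transmitters of Sec.~\ref{sec:design}.

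Fix the channel, and write $C(N)$, $\CH(N)$ and $E(N)$ for the quantities above at brightness $N$. Put
\begin{equation}
F(N)=\CH(N)-C(N).
\end{equation}

\begin{lemma}\label{lem:F}
Let $\NB>0$. Then $F$ has a unique maximizer $N^*$ on $[0,\infty)$, and $F$ is increasing and concave on $[0,N^*]$. Moreover, $0<N^*<\NB$ and $N^*\ge\sqrt{b/3}-1/2$.
\end{lemma}

The proof is in Appendix~\ref{app:F}. For $\eta=0.01$ and $\NB=10$, the lemma gives $N^*>1.3$.

\begin{theorem}\label{thm:converse}
Let $\NB>0$. Every code with displaced thermal code words, a measure-first receiver and average error probability $P_{\rm e}$ satisfies
\begin{equation}
(1-P_{\rm e})\ln L\le n\left[C(\NS)+F(\min\{\NS,N^*\})\right]+\ln2.
\label{eq:converse}
\end{equation}
For $\NS\le N^*$, the capacity of this class of transceivers is therefore exactly $\CH$, and LOR2 attains it.
\end{theorem}

We need the minimum output entropy theorem of Giovannetti, Holevo and Garc\'ia-Patr\'on~\cite[Prop.~4 and Sec.~6]{GHG}. It states that a tensor product of quantum-limited amplifiers with gains $G_i\ge1$ has output entropy at least $\sum_ig(G_i-1)$ for every input state of finite energy. We apply it through the decomposition that Pirandola \emph{et al.} used to evaluate Gaussian discord~\cite{PSBCL}.

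\begin{proof}
Since $\mathsf B$ is independent of $m$, the chain rule gives
\begin{equation}
I(m;X\mathsf B)=I(m;X)+I(m;\mathsf B|X)\le I(m;X)+I(mX;\mathsf B)=I(m;X)+I(X;\mathsf B|m).
\label{eq:chain}
\end{equation}
The operators $\hat U$ and $\hat D$ can be moved through the $n$-fold channel, with the displacement scaled by $\sqrt\eta$. The output for message $m$ thus has entropy $\sum_ig(b+\eta N_i)$. By the photon constraint, the average output has entropy at most $ng(\NR)$. The Holevo bound gives
\begin{equation}
I(m;X)\le nC(\NS)-\Ex_m\sum_iC(N_i).
\label{eq:first}
\end{equation}

To bound the last term of Eq.~\eqref{eq:chain}, fix $m$. Purify the state~\eqref{eq:codeword} with the idlers $\mathsf P$ of TMSV pairs of brightnesses $N_i$. Every extension of a state is obtained from a purification by a channel on the purifying system. Hence $I(X;\mathsf B)\le I(X;\mathsf P)$ for this message.

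The thermal-noise channel equals pure loss with transmissivity $\kappa$, followed by a quantum-limited amplifier of gain $1+b$. We absorb these amplifiers, $\hat U$ and the displacement into the measurement that produces $X$. What remains is a product of TMSV pairs whose signals have suffered the loss $\kappa$. Pair $i$ is a centered Gaussian state with photon numbers $\kappa N_i$ and $N_i$, and cross correlation $\sqrt{\kappa N_i(1+N_i)}$.

The same state results from a TMSV pair of brightness $\kappa N_i$ whose \emph{idler} passes through a quantum-limited amplifier of gain
\[
G_i=\frac{1+N_i}{1+\kappa N_i}=1+E(N_i).
\]
These amplifiers commute with the measurement of the signals. Given $X$, the state of $\mathsf P$ is therefore an output of the product amplifier, from an input whose energy is almost surely finite. Its entropy is at least $\sum_ig(E(N_i))$, while the unconditional entropy of $\mathsf P$ is $\sum_ig(N_i)$. Averaging over $m$, we obtain
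\begin{equation}
I(X;\mathsf B|m)\le\Ex_m\sum_i\CH(N_i).
\label{eq:second}
\end{equation}

Equations~\eqref{eq:chain}--\eqref{eq:second} give $I(m;X\mathsf B)\le nC(\NS)+\Ex_m\sum_iF(N_i)$. By Lemma~\ref{lem:F}, the function $N\mapsto F(\min\{N,N^*\})$ is concave, nondecreasing and at least $F$. Since $\Ex_m\sum_iN_i\le n\NS$, Jensen's inequality bounds the last sum by $nF(\min\{\NS,N^*\})$. Fano's inequality now proves Eq.~\eqref{eq:converse}.

For $\NS\le N^*$, the bracket in Eq.~\eqref{eq:converse} equals $\CH(\NS)$. LOR2 belongs to the class, and achieves this rate by Theorem~\ref{thm:lor2}.
\end{proof}

\section{Conclusion}

With ideal components, a heterodyne detector, programmable passive optics and photon counters recover the entanglement-assisted gain $\CE/C$ to within $1/(1+b)$ at every brightness. For displaced thermal code words and $\NS\le N^*$, no measure-first receiver recovers more. Two questions remain open here. We have not shown that Theorem~\ref{thm:converse} extends to arbitrary code words. Nor have we determined how much entanglement a linear-optical receiver needs to come within a given distance of $\CH$.

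The results also apply to covert communication over a fixed channel with $\NB>0$, where $n$ modes may carry $\NS=c_0/\sqrt n$ photons each, for a constant $c_0$ set by the covertness requirement. The optimal entanglement-assisted throughput is then $(1+o(1))\,n\kappa\NS\ln(1/\NS)$ nats~\cite{GBB}. LOR2 emits the same thermal light as the scheme of Ref.~\cite{GBB}, so it is equally covert. Take $M=n$, $L=\lfloor e^{(1-\delta)n\kappa\NS\lS}\rfloor$ and $p=\delta/\lS$, with $0<\delta<1$ fixed. Expanding Eq.~\eqref{eq:exponent} gives $\mathcal E(p)=\kappa\NS[1-e^{-\delta}+o(1)]$. Since $1-e^{-\delta}\ge\delta-\delta^2/2$, Eq.~\eqref{eq:Pe} becomes
\[
P_{\rm e}\le\exp\left\{-n\kappa\NS\left[\delta^2/2-o(1)\right]\right\}\to0 .
\]
As $\delta$ is arbitrary, LOR2 attains the full entanglement-assisted covert capacity.

\appendix

\section{Photon-count statistics of LOR1}\label{app:counts}

We prove Eqs.~\eqref{eq:moments} and~\eqref{eq:wrongports}. By Lemma~\ref{lem:cd}, given the heterodyne results, output $j$ of the Green Machine is in the state $\rth(\sqrt s\,W_j,E)$, where
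\[
W_j=\frac1{\sqrt L}\sum_{l=1}^LH_{jl}H_{ml}\sqrt{\Gamma_l}.
\]
The $\Gamma_l$ are the squared norms of independent standard complex Gaussian vectors in $\mathbb C^M$. The real coordinates of these vectors have variance $1/2$. For a $1$-Lipschitz function $Y$ of these coordinates, the Gaussian Poincar\'e and concentration inequalities~\cite[Thms.~3.20 and 5.5]{BLM} state that
\begin{equation}
\operatorname{Var}Y\le\tfrac12,\qquad \Ex e^{t(Y-\Ex Y)}\le e^{t^2/4}\quad(t\in\mathbb R).
\label{eq:gauss}
\end{equation}

Consider first $j=m$, and let $\nu=sW_m^2$. The first inequality in Eq.~\eqref{eq:gauss} gives $(\Ex\sqrt{\Gamma_l})^2\ge M-1/2$. Hence
\[
\Ex n_m\ge\Ex\nu\ge s(\Ex W_m)^2\ge sL(M-1/2)=k\left(1-\frac1{2M}\right).
\]
By the Cauchy--Schwarz inequality, $\nu\le s\sum_l\Gamma_l$. Thus $\Ex\nu\le k$ and $\Ex\nu^2\le k^2+ks$. Differentiating Eq.~\eqref{eq:pgf} twice and using $s+E=\NS$ gives
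\[
\Ex[n_m(n_m-1)]=\Ex\nu^2+4E\,\Ex\nu+2E^2\le k^2+4k\NS+2\NS^2\le(k+2\NS)^2.
\]

Now let $j\ne m$. The rows of $H$ are orthogonal, so $\Ex W_j=0$. The function $W_j$ is $1$-Lipschitz, again by the Cauchy--Schwarz inequality. Let $\xi$ be an independent standard real Gaussian variable. For $0\le\mu<1$, Eq.~\eqref{eq:gauss} gives
\[
\Ex e^{\mu W_j^2}=\Ex e^{\sqrt{2\mu}\,\xi W_j}\le\Ex e^{\mu\xi^2/2}=(1-\mu)^{-1/2}\le(1-\mu)^{-1}.
\]
For $1\le z<1+1/\NS$, put $\mu=(z-1)s/[1-(z-1)E]$, which lies in $[0,1)$. Equation~\eqref{eq:pgf} then yields
\[
\Ex z^{n_j}=\frac{\Ex e^{\mu W_j^2}}{1-(z-1)E}\le\frac1{[1-(z-1)E](1-\mu)}=\frac1{1-(z-1)\NS}.
\]

\section{Analysis of the brightness threshold}\label{app:F}

We prove Lemma~\ref{lem:F}. In this appendix $\NR=b+\eta N$ and $E=E(N)$ are functions of $N$.

By Eqs.~\eqref{eq:gint} and~\eqref{eq:Lambda}, $\CH(N)$ and $C(N)$ are integrals of $h$ over intervals of the same length in the variable $\ln(1+w)$. The intervals end at $w=N$ and $w=\NR$, respectively. The function $h$ is strictly decreasing, and $\NR-N=(1-\eta)(\NB-N)$. Therefore $F>0$ on $(0,\NB)$, $F<0$ on $(\NB,\infty)$, and $F(0)=F(\NB)=0$. The maximum of $F$ is thus attained at a zero of $F'$ in $(0,\NB)$.

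Let $\gamma=\kappa/(1+\kappa N)=\eta/(1+\NR)$. Direct calculation gives
\[
N-E=\gamma N(1+N),\qquad E'=\frac{E(1+E)}{N(1+N)}=1-\gamma(1+N+E),\qquad E''=-2\gamma E'.
\]
Using $\ell'(w)=-1/[w(1+w)]$, we find
\begin{align}
F'&=\ell(N)-E'\ell(E)-\eta\ell(\NR),\label{eq:F1}\\
F''&=-\frac{1-E'}{N(1+N)}+2\gamma E'\ell(E)+\frac{\gamma\eta}{\NR}.
\end{align}
The first term of $F''$ equals $-\gamma[1/N+1/(1+N)-\gamma]$. Eliminating $E'\ell(E)$ with Eq.~\eqref{eq:F1} gives the identity
\begin{equation}
\frac{F''}{\gamma}=-\psi(N)+\eta\psi(\NR)-2F',\qquad \psi(w)=\frac1w+\frac1{1+w}-2\ell(w).
\label{eq:ode}
\end{equation}
We have $\psi'(w)=-[w(1+w)]^{-2}$ and $\psi(\infty)=0$, so $\psi$ is positive and decreasing. On $(0,\NB)$ we have $N<\NR$. There, Eq.~\eqref{eq:ode} shows that $F'\ge0$ implies $F''<0$.

Every zero of $F'$ in $(0,\NB)$ is therefore a strict downward crossing, so there is only one. Call it $N^*$. It is the unique maximizer of $F$. On $(0,N^*)$ we have $F'>0$, and hence $F''<0$.

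It remains to bound $N^*$ from below. Let $\phi(w)=w(1+w)\ell(w)$, which is concave because $\phi''=-\psi$. Equation~\eqref{eq:F1} can be written as
\[
F'=\frac{\phi(N)-\phi(E)}{N(1+N)}-\gamma h(\NR)\ge\gamma\,[\phi'(N)-h(\NR)].
\]
Since $\ell(N)=2\operatorname{artanh}[1/(1+2N)]$, we have
\[
\phi'(N)=(1+2N)\ell(N)-1\ge1+\frac2{3(1+2N)^2}.
\]
Positivity of $\psi$ gives $h(\NR)<1+1/(2\NR)\le1+1/(2b)$. Thus $F'(N)>0$ whenever $N>0$ and $3(1+2N)^2\le4b$. It follows that $N^*\ge\sqrt{b/3}-1/2$. \qed

\end{document}
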